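# The Quality of Local Optima in Contrastive Learning: An Exact Temperature–Dimension Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning fits a representation by running local search on a non-convex loss, usually InfoNCE at a temperature $\tau$ over unit vectors in $\mathbb R^d$. Yan et al. (2025) proved that local optima of contrastive objectives can be hard to *find*, and left open how *good* they are. We determine their worst-case quality for InfoNCE exactly. Suppose that some representation, of any dimension, satisfies all the constraints with margin $\gamma$, and let $\kappa=4/(\gamma\tau(d-1))$. As $d\to\infty$ with $\gamma,\kappa$ fixed, the largest fraction of constraints that a local minimum can violate tends to $0$ for $\kappa\le1$, to $(\kappa-1)^2$ for $1\le\kappa\le2$, and to $1$ for $\kappa\ge2$. Thus a factor of two in temperature separates landscapes whose local minima are all nearly perfect from landscapes where a local minimum gets every comparison wrong. The upper bounds are non-asymptotic, do not depend on the number of items, and assume nothing beyond the margin. The matching instances have polynomial size. As a consequence, at a suitable temperature, gradient flow from a random initialization almost surely satisfies all $m$ triplets in dimension $O(\gamma^{-2}\log m)$. This is the dimension in which the Johnson–Lindenstrauss lemma guarantees that a solution exists.

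## 1 Introduction

Many learned representations are trained from comparisons alone. The learner is told that an "anchor" resembles a "positive" item more than it resembles some "negative" items. It then places the items on a sphere so as to respect these statements (Schroff et al., 2015; van den Oord et al., 2018; Chen et al., 2020). The objective is non-convex, so the most one can expect from gradient methods is a local optimum.

In experiments this is seldom a problem (Vankadara et al., 2019), but the worst-case theory is negative. Yan et al. (2025) showed that finding a local optimum is $\mathsf{PLS}$-hard for discrete triplet objectives and $\mathsf{CLS}$-hard for the Triplet Loss on a box. Vlatakis-Gkaragkounis and Xiong (2026) proved $\mathsf{CLS}$-completeness in the large-margin case. Yan et al. close by asking about the effect of initialization and about the quality of local solutions.

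**Optimization of contrastive objectives.** Like Yan et al., we optimize the positions of the items directly. We constrain them to the unit sphere, as is usual in practice. Three objectives appear.

1. *Error:* the weight of the violated constraints. This is what the learner wants to make small.
2. *InfoNCE:* the softmax surrogate at temperature $\tau$. This is what local search is run on.
3. *Triplet Loss:* the hinge surrogate, which is a zero-temperature limit of the softmax surrogate.

Lowering the temperature makes the *global* optimum of InfoNCE more faithful to the constraints. The issue is what it does to the *local* optima.

> **Motivating Questions:** *If a good representation exists, how many constraints can a local optimum violate? Which dimensions and temperatures make every local optimum good?*

### 1.1 Our contributions

We show that the answer depends on one number, the product of margin, temperature and dimension, and we compute the dependence exactly.

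**Proving guarantees for local optima.** Benign-landscape theorems for softmax losses with free embeddings assume class-structured data and a dimension at least about the number of classes (Zhu et al., 2021; Yaras et al., 2022; Behnia and Thrampoulidis, 2024). Zhu et al. note that this excludes contrastive learning, where each sample is its own class. Other results concern different objectives. They need dimension about $\sqrt{2n}$ for generic linear objectives on $n$ unit vectors (Boumal et al., 2016), strong convexity and a low-rank optimum (Zhang, 2022), or all pairwise distances (Criscitiello, 2026).

The closest work is the Grothendieck-type inequality of Montanari (2016) and Mei et al. (2017), extended to further semidefinite programs by Liu et al. (2026). It shows that local optima of objectives *linear* in the Gram matrix are within $O(1/d)$ of optimal, relative to the range of the objective. Tsikouras et al. (2024) obtain Johnson–Lindenstrauss maps by local search over Gaussian samplers, after showing that the maximum distortion itself has bad local minima. Without a margin, low dimension can ruin even the global optimum (Arvanitakis et al., 2026). We know of no earlier result that locates a temperature threshold for general contrastive data or determines the error of local minima below it.

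**Theorem** (Abridged; see Theorems 3.2, 3.3, 4.1, 5.1 and Corollary 4.2). *Fix $\gamma\in(0,2)$ and $\kappa>0$, and set $\tau=\frac{4}{\kappa\gamma(d-1)}$. Consider all instances with margin $\gamma$ and at most $k$ negatives per constraint, where $\log(k+1)=o(d)$. Then*

$$
\lim_{d\to\infty}\ \sup_{\text{instances}}\ \sup_{\substack{f\text{ local minimum}\\ \text{of InfoNCE}}}\operatorname{err}(f)=
\begin{cases}0,&\kappa\le1,\\ (\kappa-1)^2,&1\le\kappa\le2,\\ 1,&\kappa\ge2.\end{cases}
$$

*For $\kappa<1$ the error is exponentially small in $d$. For $m$ equally weighted constraints, dimension $O(\gamma^{-2}\log(3km))$ and a suitable temperature make every local minimum satisfy every constraint.*

Without any margin assumption, we also show that every local minimum competes with the best representation of unrestricted dimension.

**Challenges and proof ideas.** For the upper bound, we move the embedding along a random projection of a good representation. This test direction is due to Montanari (2016) and Mei et al. (2017). For InfoNCE it gains order $\gamma d/\tau$, while the curvature of the softmax costs order $1/\tau^2$. The exact law requires the exact cost. We obtain it by observing that, after a shift, the first variations of all similarities lie in a ball of radius $\sqrt2$. This gives one moment inequality for the softmax probabilities at a local minimum.

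The harder part is to show that this inequality is the *only* restriction. We need an embedding that is exactly stationary and resists every perturbation, with no constant factor to spare. Each item receives a position and a hidden label. The labels satisfy all triplets with margin $\gamma$. The positions form a graph of nearly orthogonal vectors, and we show that this graph is as stiff as the upper bound permits. We view the Hessian as stiffness competing with stress, as in rigidity theory (Connelly and Whiteley, 1996) and jamming (Franz et al., 2015). Sampled spherical graphs are familiar from integrality gaps (Feige and Schechtman, 2002).

## 2 Preliminaries

### 2.1 Contrastive objectives and margins

An *instance* has a set $V$ of $n$ items and $m$ constraints, with non-negative weights summing to $1$. We write $\mathbb E_w$ for the weighted average over constraints. A constraint consists of an anchor $x$, a positive $y_0$, and between $1$ and $k$ negatives $y_1,y_2,\dots$. With one negative it is a *triplet*.

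An *embedding* is a map $f:V\to S^{d-1}$, with $d\ge2$. The similarities and *gaps* of a constraint are

$$\rho_j=\langle f(x),f(y_j)\rangle,\qquad g_j=\rho_0-\rho_j=\tfrac12\left(|f(x)-f(y_j)|^2-|f(x)-f(y_0)|^2\right).$$

Here $|\cdot|$ is the Euclidean or Frobenius norm. The *error* $\operatorname{err}(f)$ is the weight of the constraints that have $g_j\le0$ for some $j\ge1$. Our lower bounds produce strictly negative gaps, so the treatment of ties does not matter.

The instance has *margin* $\gamma\in(0,2]$ if some map $f^*$ into the unit sphere of some dimension has all gaps $g_j^*\ge\gamma$ for $j\ge1$. For $\tau>0$ and $\alpha\ge0$, define

$$\mathcal L_{\tau,\alpha}(f)=\mathbb E_w\log\Big(1+\sum_{j\ge1}e^{(\alpha-g_j)/\tau}\Big).$$

The InfoNCE loss is $\mathcal L_\tau=\mathcal L_{\tau,0}$. For triplets, the Triplet Loss is, up to scaling, $\mathcal H_\alpha(f)=\mathbb E_w\max\{\alpha-g_1,0\}$.

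### 2.2 Local optima on the sphere

Let $\Pi_x=I-xx^\top$. A *tangent vector* $h$ gives each item $v$ a velocity $h(v)\perp f(v)$. We move every item along its great circle with that velocity, and primes denote derivatives at time zero. For two items at positions $x,y$ with velocities $h_x,h_y$, the similarity $\rho=\langle x,y\rangle$ satisfies

$$\rho'=\langle h_x,y\rangle+\langle x,h_y\rangle,\qquad \rho''=2\langle h_x,h_y\rangle-\rho\,(|h_x|^2+|h_y|^2).\tag{1}$$

For each constraint, let $\pi$ be the probability vector with $\pi_0\propto1$ and $\pi_j\propto e^{(\alpha-g_j)/\tau}$ for $j\geq 1$. Let $p=1-\pi_0$ be the mass on the negatives. Then

$$\mathcal L'[h]=-\frac1\tau\mathbb E_w\sum_{j\ge1}\pi_jg_j',\qquad
\mathcal L''[h]=\mathbb E_w\Big[\frac{\operatorname{Var}_\pi(\rho')}{\tau^2}-\frac1\tau\sum_{j\ge1}\pi_jg_j''\Big].\tag{2}$$

We call $f$ *$\zeta$-stable* if $\mathcal L''[h]\ge-\zeta\sum_v|h(v)|^2$ for all $h$, and *stable* if this holds with $\zeta=0$. Every local minimum is stable.

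## 3 Upper bounds for all local optima

We first prove one inequality for stable embeddings. We then apply it to arbitrary data and to data with a margin.

### 3.1 A curvature inequality

Fix any $f^*:V\to S^{D-1}$. Within a constraint, write $x,y_j$ for the positions under $f$, and use stars for quantities under $f^*$. Define the $d\times D$ matrices

$$T_j=(y_j-\rho_jx)\otimes x^*+(x-\rho_jy_j)\otimes y_j^*,$$

and let $\operatorname{Var}_\pi(T)=\min_M\sum_{j\ge0}\pi_j|T_j-M|^2$.

**Lemma 3.1.** *If $f$ is $\zeta$-stable for $\mathcal L_{\tau,\alpha}$, then*

$$\mathbb E_w\Big[\sum_{j\ge1}\pi_j\Big(g_j^*-g_j-\frac2{d-1}\Big)-\frac{\operatorname{Var}_\pi(T)}{2\tau(d-1)}\Big]\le\frac{\tau n\zeta}2.\tag{3}$$

**Proof.** Let $G$ be a $d\times D$ matrix of independent standard Gaussians, and put $h(v)=\Pi_{f(v)}Gf^*(v)$. Then $\mathbb E|h(v)|^2=d-1$. By (1), $\rho_j'=\langle G,T_j\rangle$, so $\mathbb E\operatorname{Var}_\pi(\rho')=\operatorname{Var}_\pi(T)$. Since $\operatorname{tr}(\Pi_x\Pi_{y_j})=d-2+\rho_j^2$, we also have

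$$\mathbb E\rho_j''=2(d-1)(\rho_j^*-\rho_j)-2\rho_j^*(1-\rho_j^2).$$

Hence $\mathbb Eg_j''\ge2(d-1)(g_j^*-g_j)-4$. By (2), $\mathbb E\mathcal L''[h]$ is at most $-2(d-1)/\tau$ times the left side of (3). By $\zeta$-stability it is at least $-\zeta n(d-1)$. ∎

We record three identities. Put $E=x\otimes x^*$ and

$$\tilde T_j=T_j+\rho_jE=y_j\otimes x^*+(x-\rho_jy_j)\otimes y_j^*.$$

The last two summands are orthogonal. Direct expansion gives

$$|\tilde T_j|^2=2-\rho_j^2,\qquad\langle T_j,E\rangle=(1-\rho_j^2)\rho_j^*,\qquad|T_j|^2=2(1-\rho_j^2)(1-\rho_j\rho_j^*).\tag{4}$$

### 3.2 The case of arbitrary data

**Theorem 3.2.** *Let $\delta=(2+5/\tau)/(d-1)$. For every instance, every $\zeta$-stable $f$, and every $f^*$ of any dimension,*

$$\mathcal L_{\tau,\alpha}(f)\le\mathcal L_{\tau,\alpha+\delta}(f^*)+n\zeta/2.$$

**Proof.** We have $(1-\rho^2)(1+|\rho|)\le32/27$ on $[-1,1]$. So (4) gives $|T_j-T_0|^2\le256/27<10$. Taking $M=T_0$ shows that $\operatorname{Var}_\pi(T)\le10p$. Then (3) gives

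$$\mathbb E_w\sum_{j\ge1}\pi_j(g_j^*-\delta-g_j)\le\tau n\zeta/2.$$

The loss of a constraint is convex in its gaps, with partial derivatives $-\pi_j/\tau$. Its tangent plane at $g$, evaluated at $g^*-\delta$, gives the claim. ∎

In words, a local minimum is at least as good as any representation whose gaps have all been reduced by $\delta$. For triplets, $\mathcal H_\alpha\le\tau\mathcal L_{\tau,\alpha}\le\mathcal H_\alpha+\tau\log2$. So at $\tau=d^{-1/2}$, every local minimum of $\mathcal L_{\tau,\alpha}$ has Triplet Loss within $O(d^{-1/2})$ of the optimum over all dimensions.

### 3.3 The case of data with a margin

**Theorem 3.3.** *Suppose the instance has margin $\gamma$, and let $f$ be stable for $\mathcal L_\tau$. Put $\kappa=\frac4{\gamma\tau(d-1)}$ and $\Lambda=2+\log(k+1)$. Then*

$$\operatorname{err}(f)\le\max\{\kappa-1,0\}^2+\frac{8\Lambda}\gamma\Big(\tau+\frac3{d-1}\Big).\tag{5}$$

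*If $\kappa<1$, then also*

$$\operatorname{err}(f)\le2k(k+1)\exp\big(-\kappa(1-\kappa)\gamma^2(d-1)/8\big).\tag{6}$$

**Proof of (5).** Let $\varphi(p)=p(1-p)$ for $p\le1/2$, and $\varphi(p)=1/4$ for $p\ge1/2$. We claim that $\operatorname{Var}_\pi(\tilde T)\le8\varphi(p)$. By (4), $|\tilde T_j|\le\sqrt2$, so $M=0$ proves the claim for $p\ge1/2$. For $p\le1/2$, take $M=(1-2p)\tilde T_0$ to get

$$\operatorname{Var}_\pi(\tilde T)\le2(1-p)(2p)^2+2p(2-2p)^2=8p(1-p).$$

Next let $J\sim\pi$. There are at most $k+1$ candidates, so $\Pr[\log(1/\pi_J)>\log(k+1)+s]\le e^{-s}$ for $s\geq0$. Hence $\log(1/\pi_J)$ has $L^2$ norm at most $\Lambda$. Since $g_j=\tau\log(\pi_0/\pi_j)$, it follows that

$$\sum_{j\ge1}\pi_jg_j\le\tau\Lambda,\qquad\sqrt{\operatorname{Var}_\pi(\rho)}\le\min\{1,\tau\Lambda\}.$$

As $T_j=\tilde T_j-\rho_jE$ and $|E|=1$, the triangle inequality gives

$$\operatorname{Var}_\pi(T)\le\Big(\sqrt{8\varphi(p)}+\sqrt{\operatorname{Var}_\pi(\rho)}\Big)^2\le8\varphi(p)+4\tau\Lambda.$$

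Substitute these bounds and $g_j^*\ge\gamma$ into (3), and divide by $\gamma$. This yields

$$\mathbb E_w[\,p-\kappa\varphi(p)\,]\le\eta:=\frac\Lambda\gamma\Big(\tau+\frac3{d-1}\Big).\tag{7}$$

We may assume $1\le\kappa\le2$, because (7) remains true when $\kappa$ is raised to $1$, and (5) is trivial for $\kappa>2$. The function $p-\kappa\varphi(p)$ is at least $-(\kappa-1)^2/(4\kappa)$ everywhere, and at least $(2-\kappa)/4$ when $p\ge1/2$. These two values differ by $1/(4\kappa)$, so

$$p-\kappa\varphi(p)\ge\frac{\mathbf 1[p\ge1/2]-(\kappa-1)^2}{4\kappa}.$$

A violated constraint has $\pi_j\ge\pi_0$ for some $j\ge1$, and hence $p\ge1/2$. Averaging gives $\operatorname{err}(f)\le(\kappa-1)^2+8\eta$. ∎

**Proof of (6).** We have $\tilde T_0-\tilde T_j=T_0-T_j+g_jE$. Squaring and using (4) gives $|T_0-T_j|^2\le8+4|g_j|$. Since $\frac1{2\tau(d-1)}=\frac{\kappa\gamma}8$ and $\kappa\gamma\le2$, inequality (3) implies

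$$\mathbb E_w\sum_{j\ge1}\pi_j\big(\Delta-2\max\{g_j,0\}\big)\le0,\qquad\Delta:=(1-\kappa)\gamma-\frac2{d-1}.$$

Suppose first that $\Delta\ge\tau$. As $\pi_j\le e^{-g_j/\tau}$, every summand is at least $-\tau e^{-\Delta/(2\tau)}$. In a violated constraint, the most similar negative has $g_j\le0$ and $\pi_j\ge1/(k+1)$, so its summand is at least $\Delta/(k+1)$. Therefore

$$\operatorname{err}(f)\le k(k+1)e^{-\Delta/(2\tau)}.$$

If $\Delta<\tau$, the right side exceeds $1$ and the bound holds trivially. Finally, $\Delta/(2\tau)=\kappa(1-\kappa)\gamma^2(d-1)/8-\kappa\gamma/4$, and $e^{\kappa\gamma/4}<2$. ∎

For triplets, $\operatorname{Var}_\pi(\tilde T)\le8p(1-p)$ holds for every $p$. So with $\gamma,\kappa$ fixed, the proof of (7) shows that every local minimum satisfies

$$\mathbb E_w\,p\le\kappa\,\mathbb E_w\,p(1-p)+O(1/d).\tag{8}$$

## 4 Matching lower bounds

We now prove a converse to (8). Let $p(s)=1/(1+e^s)$ be the mass on the negative of a triplet with scaled gap $s=g/\tau$.

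**Theorem 4.1.** *Fix $\gamma\in(0,2)$ and $\kappa>0$. Let $\nu$ be a probability law on $\mathbb R$ with bounded density and bounded support, such that*

$$\mathbb E_\nu\,p<\kappa\,\mathbb E_\nu\,p(1-p).$$

*There is an integer $r$ such that, for all large $d$ and $\tau=\frac4{\kappa\gamma(d-1)}$, some triplet instance on $O(d^{20})$ items has the following properties.*

1. *It has margin $\gamma$, already in dimension $r$.*
2. *In dimension $d$, the loss $\mathcal L_\tau$ has a local minimum $f$ that is strict up to rotations.*
3. *All scaled gaps of $f$ lie in the support of $\nu$. Their weighted distribution function converges uniformly to that of $\nu$.*

**Corollary 4.2.** *Let $\gamma\in(0,2)$, $\kappa>1$ and $q\in[0,1]$ with $q<(\kappa-1)^2$. There are such instances in which $f$ strictly violates triplets of total weight $q-o(1)$. If $\kappa>2$, it can strictly violate every triplet.*

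**Proof.** Choose $s_*>0$ with $p(s_*)=(\kappa-1)/(2\kappa)$. Let $\nu$ spread mass $q$ uniformly on $[-2\epsilon,-\epsilon]$ and mass $1-q$ uniformly on $[s_*,s_*+\epsilon]$. As $\epsilon\to0$,

$$\mathbb E_\nu[p-\kappa p(1-p)]\to q\,\frac{2-\kappa}4-(1-q)\frac{(\kappa-1)^2}{4\kappa}=\frac{q-(\kappa-1)^2}{4\kappa}<0.$$

Apply Theorem 4.1 with a small $\epsilon$. For $\kappa>2$, take $q=1$. ∎

Together with (5), this proves the limit stated in the introduction. On the same instances, the global minimum of the loss is at most $e^{-\gamma/\tau}=e^{-\Omega(d)}$.

The rest of the section proves Theorem 4.1. Constants and $o(\cdot)$ terms depend only on $\gamma,\kappa,\nu$. Put

$$F=\mathbb E_\nu\,p,\qquad H=\mathbb E_\nu\,p(1-p),\qquad\theta=\kappa\gamma H.$$

Since $F<\kappa H$, we can fix $\lambda\in(\gamma/2,1)$ with $2\lambda F<\theta$.

### 4.1 Positions and labels

**Positions.** For independent uniform $x,y\in S^{d-1}$, the variable $t=\langle x,y\rangle$ has density $\Theta(\sqrt d)$ on any interval $|t|\le C/d$. Let $K_0(t)$ be the likelihood ratio that changes the law of $2t/\tau$ to $\nu$, taken to be zero off the support. Define

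$$K_1=K_0\,p/F,\qquad K_2=K_0\,p(1-p)/H,\qquad\text{where }p=p(2t/\tau).$$

Each $K\in\{K_0,K_1,K_2\}$ satisfies

$$0\le K\le C\sqrt d,\qquad K(t)=0\ \text{ for }|t|>C/d,\qquad\mathbb EK=1.\tag{9}$$

We write $K$ for $K(\langle x,y\rangle)$. For a finite set $\Omega\subset S^{d-1}$, let $\hat{\mathbb E}$ average over independent uniform $x,y\in\Omega$. Norms $\|\cdot\|$ of functions are $L^2$ norms for the uniform probability measure. A *tangent field* is a map with $a(x)\perp x$.

**Lemma 4.3.** *For all large $d$, there is a set $\Omega=-\Omega$ of $2d^{20}$ points such that the following hold for each $K\in\{K_0,K_1,K_2\}$.*

**(P1)** *Uniformly in $x\in\Omega$, we have $\hat{\mathbb E}_yK=1+o(1)$ and $|\hat{\mathbb E}_yK\,\Pi_xy|\le d^{-6}$. In operator norm, $d\,\hat{\mathbb E}_yK\,\Pi_xyy^\top\Pi_x=\Pi_x+o(1)$ and $d\,\hat{\mathbb E}yy^\top=I+o(1)$.*

**(P2)** *For all $a,\tilde a:\Omega\to\mathbb R^d$,*
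$$\hat{\mathbb E}K\langle a(x),\tilde a(y)\rangle=\langle\hat{\mathbb E}a,\hat{\mathbb E}\tilde a\rangle+o(1)\|a\|\|\tilde a\|.$$

**(P3)** *For all tangent fields $a,\tilde a$, with $A=\hat{\mathbb E}a(x)x^\top$ and $\tilde A=\hat{\mathbb E}\tilde a(x)x^\top$,*
$$\hat{\mathbb E}K\langle a(x),y\rangle\langle x,\tilde a(y)\rangle=\operatorname{tr}(A\tilde A)+o(1/d)\|a\|\|\tilde a\|.$$

**(P4)** *Uniformly in $s$, we have $\hat{\mathbb E}K_0\mathbf 1[2\langle x,y\rangle/\tau\le s]=\nu((-\infty,s])+o(1)$.*

The proof is in Appendix A.

**Labels.** Let $\epsilon_0=(\lambda-\gamma/2)/3$ and $U=\{\pm r^{-1/2}\}^r$. Draw $u\in U$ uniformly. Obtain $v$ by multiplying the coordinates of $u$ by independent signs of mean $\gamma/2+\epsilon_0$, conditioned on $\langle u,v\rangle\ge\gamma/2$. Fix $r$ so large that the conditioning event has probability at least $1-\epsilon_0$.

The event depends only on the signs. So the law of $(u,v)$ has uniform marginals, is invariant under $(u,v)\mapsto(-u,-v)$, and is diagonalized by the Walsh characters. Conditioning changes each eigenvalue by at most $2\epsilon_0$, so all nontrivial eigenvalues lie in $[-\lambda,\lambda]$. Hence, for vector-valued functions $\phi,\tilde\phi$ on $U$,

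$$\big|\mathbb E\langle\phi(u),\tilde\phi(v)\rangle-\langle\mathbb E\phi,\mathbb E\tilde\phi\rangle\big|\le\lambda\|\phi\|\|\tilde\phi\|.\tag{10}$$

### 4.2 Making the embedding stationary

By (P1), the forces on each point nearly cancel. A small change of weights makes them cancel exactly.

**Lemma 4.4.** *There is a symmetric $\xi:\Omega^2\to\mathbb R$ with $|\xi|=O(d^{-7/2})$ such that $\hat{\mathbb E}_yK_1(1+\xi)\Pi_xy=0$ for every $x\in\Omega$.*

**Proof.** For a tangent field $c$, let

$$\xi_c(x,y)=\langle c(x),y\rangle+\langle x,c(y)\rangle,\qquad(Rc)(x)=\hat{\mathbb E}_yK_1\xi_c\Pi_xy.$$

Then $\hat{\mathbb E}\langle\tilde c,Rc\rangle=\frac12\hat{\mathbb E}K_1\xi_c\xi_{\tilde c}$, so $R$ is self-adjoint. It annihilates the *rotation fields* $x\mapsto Sx$, with $S$ skew-symmetric.

If $c$ is orthogonal to all rotation fields, then $A=\hat{\mathbb E}c(x)x^\top$ is symmetric, so $\operatorname{tr}(A^2)\ge0$. By (P1) and (P3),

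$$\hat{\mathbb E}\langle c,Rc\rangle=\frac{1+o(1)}d\|c\|^2+\operatorname{tr}(A^2)\ge\frac{\|c\|^2}{2d}.$$

The field $z(x)=\hat{\mathbb E}_yK_1\Pi_xy$ is orthogonal to the rotation fields, because $\langle Sx,y\rangle$ is antisymmetric in $x,y$. So $Rc=-z$ has a solution with $\|c\|\le2d\|z\|\le2d^{-5}$. At a point $x$, this equation reads

$$\big(\hat{\mathbb E}_yK_1\Pi_xyy^\top\Pi_x\big)c(x)=-z(x)-\hat{\mathbb E}_yK_1\langle x,c(y)\rangle\Pi_xy.$$

By (P1) and (9), $|c(x)|\le2d\,(d^{-6}+C\sqrt d\,\|c\|)=O(d^{-7/2})$. Take $\xi=\xi_c$. ∎

**The instance.** The items are $V=\Omega\times U$. For $j=(y,v)$, write $\bar\jmath=(-y,-v)$. In the rest of this section, $\mathbb E$ averages over $i=(x,u)$ and $j=(y,v)$. Here $x,y$ are independent and uniform in $\Omega$, and $(u,v)$ is an independent label pair.

For each such pair, we include the triplet with anchor $i$, positive $j$ and negative $\bar\jmath$. Its weight is the probability of $(i,j)$ times $K_0(1+\xi)/Z$, where $Z=1+o(1)$ normalizes the weights. Triplets of weight zero are discarded. Define

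$$f^*(x,u)=u,\qquad f(x,u)=x.$$

Under $f^*$, every gap equals $2\langle u,v\rangle\ge\gamma$, which proves property 1. Under $f$, the gap is $2\langle x,y\rangle$, so (P4) proves property 3.

For property 2, split a tangent vector at $f$ as $h=a+b$, where $a_{\bar\imath}=-a_i$ and $b_{\bar\imath}=b_i$. Both parts are tangent, and $\|h\|^2=\|a\|^2+\|b\|^2$. By (1),

$$g'=2\langle h_i,y\rangle+2\langle x,a_j\rangle,\qquad g''=4\langle h_i,a_j\rangle-\langle x,y\rangle\big(2|h_i|^2+|h_j|^2+|h_{\bar\jmath}|^2\big).\tag{11}$$

By (2), $\mathcal L'[h]$ is a multiple of $\mathbb EK_1(1+\xi)g'$. Both terms of $g'$ average to zero, by Lemma 4.4 and the symmetry of $K_1(1+\xi)$. So $f$ is stationary.

### 4.3 Positive curvature in every direction

Let $h$ be orthogonal to all rotation fields $(x,u)\mapsto Sx$. By (2),

$$Z\tau\,\mathcal L''[h]=\frac H\tau\,\mathbb EK_2(g')^2-F\,\mathbb EK_1g''+o(1)\|h\|^2.\tag{12}$$

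Here we dropped the factor $1+\xi$. By (P1) and (11), this costs only $O(d\cdot d^{-7/2})\|h\|^2$.

We measure the parts of $a$ that are constant and linear in the position:

$$\mu(u)=\hat{\mathbb E}_xa(x,u),\quad A(u)=\hat{\mathbb E}_xa(x,u)x^\top,\quad\sigma_0=\mathbb E|\mu(u)|^2,\quad\sigma_1=d\,\mathbb E|A(u)|^2.$$

Since $\Omega=-\Omega$, property (P1) shows that the functions $1,\sqrt d\,x_1,\dots,\sqrt d\,x_d$ have Gram matrix $I+o(1)$ in operator norm. Bessel's inequality therefore gives

$$\sigma_0+\sigma_1\le(1+o(1))\|a\|^2.\tag{13}$$

The map $(i,j)\mapsto(\bar\imath,\bar\jmath)$ preserves the law of $(i,j)$ and each kernel $K$. It reverses the signs of $\langle b_i,a_j\rangle$ and $\langle b_i,y\rangle\langle x,a_j\rangle$, so these mixed terms average to zero.

**The stress term.** Since $a$ is odd, $\mathbb E\mu(u)=0$. Also $|\langle x,y\rangle|=O(1/d)$ wherever $K_1\neq0$. So (11), (P1), (P2) and (10) give

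$$\mathbb EK_1g''=4\,\mathbb E\langle\mu(u),\mu(v)\rangle+o(1)\|h\|^2\le4\lambda\sigma_0+o(1)\|h\|^2.$$

**The stiffness term.** By (11), (P1) and (P3),

$$\tfrac14\mathbb EK_2(g')^2=\frac{\|h\|^2+\|a\|^2}d+2\,\mathbb E\operatorname{tr}\big(A(u)A(v)\big)+o(1/d)\|h\|^2.$$

The matrix $\mathbb EA(u)=\mathbb E\,h_ix^\top$ is symmetric, because $h$ is orthogonal to rotations. Applying (10) to $A$ and $A^\top$ gives

$$\mathbb E\operatorname{tr}\big(A(u)A(v)\big)\ge|\mathbb EA(u)|^2-\lambda\sigma_1/d\ge-\lambda\sigma_1/d.$$

**Combining the terms.** Since $4H/(\tau d)\to\theta$, equation (12) yields

$$Z\tau\,\mathcal L''[h]\ge\theta\|b\|^2+2\theta\|a\|^2-2\theta\lambda\,\sigma_1-4\lambda F\,\sigma_0-o(1)\|h\|^2.$$

Both $2\theta\lambda$ and $4\lambda F$ are constants strictly smaller than $2\theta$. By (13), for large $d$ the right side is at least a positive constant times $\|h\|^2$.

So $f$ is stationary, and its Hessian is positive definite on the normal space of its rotation orbit. Every nearby embedding is a rotation of one reached from $f$ by a short geodesic in a normal direction. The loss is invariant under rotations, so $f$ is a local minimum, strict up to rotations. This proves Theorem 4.1. ∎

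## 5 Consequences for local search

The bounds of Section 3 never use stationarity, and Theorem 3.2 needs only approximate stability. So they can be attained without computing an exact stationary point, the kind of task that Yan et al. (2025) proved hard.

**Theorem 5.1.** *Consider any instance and the loss $\mathcal L_\tau$, with $\delta$ as in Theorem 3.2.*

1. *From a uniformly random initialization, gradient flow on the spheres almost surely converges to a stable embedding.*
2. *From any initialization, $\operatorname{poly}(n,1/\tau,1/\epsilon,\log(k+1))$ steps along directions of most negative curvature reach an $f$ with $\mathcal L_\tau(f)\le\inf_{f^*}\mathcal L_{\tau,\delta}(f^*)+\epsilon$.*
3. *Suppose the instance has margin $\gamma$ and equal weights. Let $d\ge1+20\gamma^{-2}\log(3km)$ and $\tau=\frac{10}{\gamma(d-1)}$. Then every local minimum satisfies all $m$ constraints. So do the limit in part 1 and the output of part 2 with $\epsilon=1/(6m)$.*

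**Proof.** *Part 1.* The loss is analytic on a compact analytic manifold, so every trajectory converges to a stationary point (Łojasiewicz, 1984). Lee et al. (2019) prove the following for a $C^1$ map with everywhere invertible differential: the initial points that converge to a fixed point whose differential has an eigenvalue of modulus greater than $1$ form a null set. Apply this to the time-one map of the flow. Its differential at a stationary point is $\exp(-\operatorname{Hess}\mathcal L_\tau)$.

*Part 2.* We use the eigenvector steps of Mei et al. (2017). Along a unit-speed geodesic, the first three derivatives of each $\rho_j$ are bounded by an absolute constant. Differentiating (2) once more gives $|\mathcal L'''|\le B:=C(1+1/\tau)^3$.

Put $\zeta=2\epsilon/n$. While $f$ is not $\zeta$-stable, move a distance $\zeta/B$ along a lowest eigenvector of the Hessian, with its sign chosen so that $\mathcal L'\le0$. By Taylor's theorem, the loss drops by at least $\zeta^3/(3B^2)$. The loss lies in $[0,\log(k+1)+2/\tau]$, which bounds the number of steps. Theorem 3.2 applies to the final embedding.

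*Part 3.* Here $\delta=\gamma/2+2/(d-1)$. For $f^*$ with margin $\gamma$,

$$\mathcal L_{\tau,\delta}(f^*)\le ke^{-(\gamma-\delta)/\tau}=ke^{\gamma/5}e^{-\gamma^2(d-1)/20}\le\frac{e^{2/5}}{3m}<\frac1{2m}.$$

So each embedding in the statement has loss below $2/(3m)$. A single violated constraint would contribute at least $(\log2)/m$, which is larger. ∎

## Conclusion

For data with margin $\gamma$, the worst-case quality of the local optima of InfoNCE is governed by $\gamma\tau d$. In large dimension, the error starts to grow when this product falls below $4$, and it reaches $1$ when the product falls to $2$.

Three questions remain. First, our bad local minima attract gradient flow from an open set, but we do not know whether a random initialization can be trapped with constant probability as soon as $\kappa>1$. Second, we have not optimized the size $d^{20}$ of the instances, and the threshold may differ when $n$ is close to $d$. Third, the upper bounds transfer to an encoder wherever its map from parameters to embeddings is open, for example when its Jacobian is surjective. Narrow encoders need a different argument.

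## A Omitted proofs for Section 4.1

We prove the estimates on the whole sphere first and then sample. In this appendix, $x,y$ are independent and uniform on $S^{d-1}$, and $t=\langle x,y\rangle$.

We use the following standard facts (Atkinson and Han, 2012, Chapter 2). Let $Q_\ell$ be the degree-$\ell$ Gegenbauer polynomial for $S^{d-1}$, normalized by $Q_\ell(1)=1$. Let $N_\ell$ be the dimension of the space of degree-$\ell$ spherical harmonics.

- A kernel $K(t)$ acts on degree-$\ell$ harmonics as multiplication by $\chi_\ell=\mathbb E[K(t)Q_\ell(t)]$ (the Funk–Hecke formula). The projection onto these harmonics has kernel $N_\ell Q_\ell(t)$.
- We have $Q_1=t$, $Q_2=(dt^2-1)/(d-1)$, $N_1=d$, $N_2=(d+2)(d-1)/2$ and $N_3=\Theta(d^3)$.
- Laplace's formula states that $Q_\ell(t)=\mathbb E_\omega(t+\mathrm i\sqrt{1-t^2}\,\omega)^\ell$, where $\omega$ is one coordinate of a uniform point of $S^{d-2}$.

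**Lemma A.1.** *Let $K$ satisfy (9), and let $a,\tilde a:S^{d-1}\to\mathbb R^d$ have unit $L^2$ norm. Then*

$$\big|\mathbb E(K-1)\langle a(x),\tilde a(y)\rangle\big|=O(1/d).$$

*If $a$ and $\tilde a$ are tangent fields, then also*

$$\big|\mathbb E(K-1)\langle a(x),y\rangle\langle x,\tilde a(y)\rangle\big|=O(d^{-3/2}).$$

**Proof.** By (9), $\chi_0=1$ and $\chi_1,\chi_2=O(1/d)$. The base of the power in Laplace's formula has modulus at most $1$. So for $\ell\ge3$ and $|t|\le C/d$,

$$|Q_\ell(t)|\le\mathbb E_\omega(t^2+\omega^2)^{3/2}=O(d^{-3/2}).$$

Hence $\chi_\ell=O(d^{-3/2})$ uniformly in $\ell\ge3$. The first claim follows.

For the second claim, write

$$W=\langle a(x),y\rangle\langle x,\tilde a(y)\rangle=\big\langle a(x)x^\top,\ y\,\tilde a(y)^\top\big\rangle.$$

Let $B_\ell=N_\ell\,\mathbb E[Q_\ell(t)W]$. This is the inner product of the degree-$\ell$ components of two matrix-valued functions of unit norm. So $\sum_\ell|B_\ell|\le1$, and $\mathbb E(K-1)W=\sum_{\ell\ge1}\chi_\ell B_\ell$. It suffices to prove that $B_1,B_2=O(d^{-1/2})$.

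**Degree one.** Since $a(x)\perp x$, we have $\mathbb Et^2\langle a(x),y\rangle^2=\frac1{d(d+2)}$. Also $\mathbb E\langle x,\tilde a(y)\rangle^2=\frac1d$. Cauchy–Schwarz gives $|B_1|=d\,|\mathbb E\,tW|\le d^{-1/2}$.

**Degree two.** Here $B_2=\frac{d+2}2(d\,\mathbb Et^2W-\mathbb EW)$. Let $A=\mathbb Ea(x)x^\top$, and let $X_{ijkl}=\mathbb E\,a_i(x)x_jx_kx_l$, where $i,j,k,l$ now index coordinates. Define $\tilde A$ and $\tilde X$ from $\tilde a$ in the same way. Bessel's inequality gives $|A|^2,|\tilde A|^2\le1/d$, and tangency gives $\operatorname{tr}A=\operatorname{tr}\tilde A=0$. By independence,

$$\mathbb EW=\operatorname{tr}(A\tilde A),\qquad\mathbb Et^2W=\sum_{i,j,k,l}X_{ijkl}\tilde X_{jikl}.$$

On the sphere,

$$x_jx_kx_l=\frac{x_j\delta_{kl}+x_k\delta_{jl}+x_l\delta_{jk}}{d+2}+Y_{jkl}(x),$$

where each $Y_{jkl}$ is a harmonic of degree $3$. Accordingly $X=X^{(1)}+X^{(3)}$, with

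$$X^{(1)}_{ijkl}=\frac{A_{ij}\delta_{kl}+A_{ik}\delta_{jl}+A_{il}\delta_{jk}}{d+2},\qquad|X^{(1)}|\le\frac3d.$$

The kernel $\langle Y(x),Y(y)\rangle$ is rotation invariant and is a degree-$3$ harmonic in each variable. So it equals $cQ_3(t)$ with $c=\mathbb E|Y|^2\le1$. Therefore

$$|X^{(3)}|^2=c\,\mathbb E\,Q_3(t)\langle a(x),a(y)\rangle\le1/N_3=O(d^{-3}).$$

The same bounds hold for $\tilde X$. So the terms of $\mathbb Et^2W$ that involve $X^{(3)}$ or $\tilde X^{(3)}$ are $O(d^{-5/2})$. Expanding the remaining nine products gives

$$\sum_{i,j,k,l}X^{(1)}_{ijkl}\tilde X^{(1)}_{jikl}=\frac{(d+4)\operatorname{tr}(A\tilde A)+2\langle A,\tilde A\rangle+2\operatorname{tr}A\operatorname{tr}\tilde A}{(d+2)^2}=\frac{\operatorname{tr}(A\tilde A)}d+O(d^{-3}).$$

Thus $d\,\mathbb Et^2W-\mathbb EW=O(d^{-3/2})$, and $B_2=O(d^{-1/2})$. ∎

**Proof of Lemma 4.3.** Let $N=d^{20}$, and let $\Omega$ consist of $N$ independent uniform points together with their antipodes. We show that each property holds with probability $1-o(1)$.

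**Properties (P1) and (P4).** For fixed $x$, rotational symmetry gives

$$\mathbb E_yK=1,\qquad\mathbb E_yK\,\Pi_xy=0,\qquad\mathbb E_yK\,\Pi_xyy^\top\Pi_x=\frac{1-O(d^{-2})}{d-1}\Pi_x,\qquad\mathbb Eyy^\top=\frac Id.$$

Condition on one point $x\in\Omega$. Its own antipodal pair changes each empirical entry by $O(\sqrt d/N)$. The other $N-1$ pairs are independent, and their contributions are bounded by $O(\sqrt d)$. By Hoeffding's inequality, an entry deviates from its mean by more than $d^{-8}$ with probability $e^{-\Omega(d^3)}$. A union bound over the polynomially many points and entries proves (P1).

The same argument proves (P4) on a grid of spacing $1/d$ covering the support of $\nu$. Monotonicity and the bounded density of $\nu$ extend it to every $s$.

**Properties (P2) and (P3).** Let $\Gamma(x,y)=\Gamma(y,x)^\top$ be a matrix-valued kernel with $|\Gamma(x,y)|\le L$. Suppose its integral operator on the sphere has norm at most $\sigma$. Let $\hat\Gamma$ be the operator with the same kernel on $L^2(\Omega)$.

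The trace of $\hat\Gamma^{10}$ is an average over cyclic sequences of ten points of $\Omega$. A sequence drawn from ten distinct antipodal pairs consists of independent uniform points. Its expected contribution is $\operatorname{tr}\Gamma^{10}$, which lies in $[0,\sigma^8L^2]$. The other sequences form a fraction at most $45/N$, and each contributes at most $L^{10}$. Hence

$$\mathbb E\|\hat\Gamma\|_{\mathrm{op}}^{10}\le\mathbb E\operatorname{tr}\hat\Gamma^{10}\le\sigma^8L^2+45L^{10}/N.$$

We apply this twice, with $L=O(\sqrt d)$.

- For $\Gamma=K-1$, Lemma A.1 gives $\sigma=O(1/d)$, so the right side is $O(d^{-7})$. By Markov's inequality, $\|\hat\Gamma\|_{\mathrm{op}}\le d^{-1/2}$ with probability $1-o(1)$.
- For $\Gamma=(K-1)(\Pi_xy)(\Pi_yx)^\top$, Lemma A.1 gives $\sigma=O(d^{-3/2})$, so the right side is $O(d^{-11})$. Hence $\|\hat\Gamma\|_{\mathrm{op}}\le d^{-21/20}=o(1/d)$ with probability $1-o(1)$.

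When $K$ is replaced by $1$, the left sides of (P2) and (P3) equal $\langle\hat{\mathbb E}a,\hat{\mathbb E}\tilde a\rangle$ and $\operatorname{tr}(A\tilde A)$ exactly. The two operator bounds control the differences, which proves both properties. ∎
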